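\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs,hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbf R}
\newcommand{\D}{\mathscr D}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\cond}{\,|\,}
\newcommand{\ind}[1]{\bm 1_{\{#1\}}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}

\title{Strong universal consistency and pathwise minimax rates\\ for online Mondrian Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online Mondrian Forest is grown once, on a single stream of data, whereas its known minimax guarantees bound the expected error at a sample size and a lifetime fixed in advance. We show that these guarantees hold along the whole stream. First, the forest is almost surely consistent in $L^p$ for every distribution with $\E|Y|^p<\infty$, under lifetime conditions that are also necessary. Second, for every distribution of the features, the minimax bound for Lipschitz functions remains true with a supremum over all sample sizes, lifetimes and forest sizes placed \emph{inside} the expectation, and with no logarithmic loss. This bound extends to Sobolev-type classes, and its exponent depends only on the box dimension of the support. Third, we obtain almost sure minimax rates for smoother functions. In particular, the unmodified forest attains the rate $n^{-4/(4+\delta)}$ for $C^2$ functions on an unknown curved manifold of dimension $\delta$, which to our knowledge is new even in expectation.
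\end{abstract}

\section{Introduction}

Random Forests~\cite{breiman} predict by averaging randomized decision trees. The \emph{Mondrian Forest}~\cite{lrt} draws its trees from the Mondrian process~\cite{rt}, and can therefore be updated as observations arrive. Mourtada, Ga\"iffas and Scornet~\cite{mgs17} let the lifetime $\lambda_n$ of the trees grow with the sample size, and proved two theorems for binary labels in dimension $d$. The forest is consistent in probability if $\lambda_n\to\infty$ and $\lambda_n^d/n\to0$. Moreover, if the regression function $f$ is Lipschitz and $\lambda_n\asymp n^{1/(d+2)}$, then for any distribution $\mu$ of the features,
\begin{equation}\label{eq:old}
\sup_{n\geq1}\ \E\Big[n^{2/(d+2)}\,\|\wh f_n-f\|_{L^2(\mu)}^2\Big]<\infty .
\end{equation}

These statements concern one sample size at a time. The user of an online algorithm, however, draws the trees once, queries them at every step, and may tune or stop the procedure after looking at the data. Inequality~\eqref{eq:old} does not cover this use. The gap is real: in Section~\ref{sec:negative} we give an example in which the error of a Mondrian tree almost surely exceeds every multiple of its expectation infinitely often.

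In this paper we prove that the supremum and the expectation in~\eqref{eq:old} can be exchanged, without changing the algorithm or adding any assumption. More precisely, if $\wh f^{(K)}_{n,\lambda}$ is the forest with $K$ trees and lifetime $\lambda$, then
\begin{equation}\label{eq:new}
\E\bigg[\sup_{n\geq1}\ \sup_{\lambda\geq1}\ \sup_{K\geq1}\ \frac{\|\wh f^{(K)}_{n,\lambda}-f\|_{L^2(\mu)}^2}{\lambda^{-2}+\lambda^d/n}\bigg]<\infty .
\end{equation}
This is a special case of our main result, Theorem~\ref{thm:main} (Section~\ref{sec:minimax}), which also allows heavy-tailed labels, discontinuous regression functions and low-dimensional supports. Theorem~\ref{thm:consistency} (Section~\ref{sec:consistency}) strengthens the consistency theorem of~\cite{mgs17} in the same way. Theorem~\ref{thm:smooth} (Section~\ref{sec:smooth}) gives pathwise rates for smoothness greater than one, including on curved manifolds.

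\paragraph{Related work.}
The bound~\eqref{eq:old} was extended in~\cite{mgs20} to H\"older smoothness at most $1$ for all designs, and to smoothness at most $2$ away from the boundary for positive Lipschitz densities. That paper also obtains adaptive rates by aggregation. O'Reilly and Tran~\cite{ot} treat oblique splits and obtain rates in the intrinsic dimension for flat supports. Cattaneo, Klusowski and Underwood~\cite{cku} reach every smoothness, in mean squared error at an interior point, by combining forests with different lifetimes. All these rates are in expectation at a given $n$.

Bettinger, Portier and Saumard~\cite{bps} prove a deviation bound for a Mondrian tree at a fixed point, and observe that their rate does not extend to an almost sure one. We show that the integrated error behaves better. Almost sure consistency of honest trees is studied in~\cite{bl}, for densities bounded above and below.

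Outside the forest literature, strong universal consistency is classical for nearest neighbors~\cite{dgkl} and for partitioning estimates that discard cells with fewer than $\log n$ points~\cite[Chapter~23]{gkkw}; see~\cite{hkw} for further results on kernel and partitioning estimates. Bounds that are uniform in the bandwidth are known for kernel estimates~\cite{em}. Adaptation to intrinsic dimension is known for local polynomials~\cite{bickel} and random projection trees~\cite{kd}.

\section{Setting and notation}

\paragraph{Considered setting.}
The stream $\D=((X_i,Y_i))_{i\geq1}$ consists of independent copies of a pair $(X,Y)\in[0,1]^d\times\R$ with $\E|Y|<\infty$. We write $\mu$ for the law of $X$ and $f(x)=\E[Y\cond X=x]$. The norm of $L^p(\mu)$ is $\|\cdot\|_p$, and $\|\cdot\|=\|\cdot\|_2$. A number is \emph{dyadic} if it belongs to $\{1,2,4,\dots\}$.

Consistency will require only a moment of $Y$. For rates, we fix $q\in(2,4]$, put $r=q/2\in(1,2]$, and use the following conditions.
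\begin{itemize}
\item[(A1)] \emph{Dimension $\delta\in(0,d]$.} For every dyadic $\Lambda$, at most $C_0\Lambda^\delta$ cubes of the regular grid of side $1/\Lambda$ have positive $\mu$-mass.
\item[(A2)] \emph{Moments.} $\E[|Y|^q\cond X]\leq\sigma^q$ almost surely.
\item[(A3)] \emph{Smoothness $s\in(0,1]$.} There is a function $g\geq0$ with $\|g\|_q\leq L$ such that
\[
|f(x)-f(y)|\leq(g(x)+g(y))\,|x-y|^s
\]
for all $x,y$ in a set of full $\mu$-measure, where $|\cdot|$ is the Euclidean norm.
\end{itemize}
Every $\mu$ satisfies (A1) with $\delta=d$ and $C_0=1$. Binary labels satisfy (A2), and H\"older functions satisfy (A3) with constant $g$. Condition (A3) is Haj\l asz's definition of Sobolev regularity~\cite{haj}, and is related to the average smoothness of~\cite{khk}. If $\mu$ has a bounded density, it holds with $s=1$ for all $f\in W^{1,q}$, a space that contains discontinuous functions when $q<d$.

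\paragraph{Trees and Forests.}
A tree is a nested family $(M_\lambda)_{\lambda\geq0}$ of finite partitions of $[0,1]^d$ into boxes. The elements of $M_\lambda$ are its \emph{leaves} at lifetime $\lambda$, and a \emph{cell} is a leaf at some lifetime. Let $A_\lambda(x)$ be the leaf containing $x$, and $\kappa_\lambda$ the number of leaves of positive mass. Cells of mass zero almost surely contain no data, and we ignore them. We set
\[
N_n(A)=\sum_{i\leq n}\ind{X_i\in A},\qquad f_A=\E[Y\cond X\in A],\qquad f_\lambda(x)=f_{A_\lambda(x)} .
\]
For a function $Z$ of $(X,Y)$, let $\wh Z_{n,\lambda}(x)$ be the average of the $Z_i$ with $i\leq n$ and $X_i\in A_\lambda(x)$, with the convention $0/0=0$. The tree estimate is $\wh f_{n,\lambda}=\wh Y_{n,\lambda}$.

\section{The online Mondrian Forest algorithm}

\subsection{The Mondrian process}

The Mondrian process on a box starts from the trivial partition. Each leaf $A$ is cut at rate $|A|$, the sum of its side lengths, independently of the other leaves. The cut is orthogonal to a side chosen with probability proportional to its length, at a uniform position on that side. We use the following known properties.

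\begin{fact}[\cite{rt}; see also \cite{balog,mgs17}]\label{fact:basic}
Given the process up to a stopping time, the leaves evolve as independent Mondrian processes. The restriction of the process to a sub-box is a Mondrian process on that box. On a box $A$, the number of leaves at time $\lambda$ is stochastically dominated by a geometric variable of mean $e^{\lambda|A|}$.
\end{fact}

In particular, if $\tau(x,y)$ is the time at which two points $x\neq y$ are separated, then $\tau(x,y)\,|x-y|_1$ is a standard exponential variable.

\begin{fact}[{\cite[Proposition~1]{mgs20}}]\label{fact:cell}
Let $\xi=(\xi_1,\dots,\xi_{2d})$ have independent standard exponential coordinates, and let $Q(\xi)=\prod_{j\leq d}[-\xi_j,\xi_{d+j}]$. The leaf $A_\lambda(x)$ is distributed as the intersection of $x+\lambda^{-1}Q(\xi)$ with the initial box.
\end{fact}

Hence $\E[\diam(A_\lambda(x))^2]\leq6d/\lambda^2$ and $\E\vol(A_\lambda(x))\leq(2/\lambda)^d$.

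\subsection{Growing the forest}

We draw a sequence of independent Mondrian processes on $[0,1]^d$, independently of $\D$. The forest $\wh f^{(K)}_{n,\lambda}$ is the average of the tree estimates given by the first $K$ of them. The online algorithm of~\cite{mgs17} extends each tree from time $\lambda_{n-1}$ to time $\lambda_n$ when the $n$th observation arrives, so that its estimate is $\wh f^{(K)}_{n,\lambda_n}$. The same trees are thus used for all $n$ and $\lambda$. We also write $\bar f_\lambda(x)=\E f_\lambda(x)$ for the deterministic function that corresponds to infinitely many trees and observations, as in~\cite{ag}.

\section{Risk bounds do not control the whole stream}\label{sec:negative}

We begin with two examples in which a bound in expectation has no pathwise counterpart.

\begin{prop}\label{prop:negative}
Let $X$ be uniform on $[0,1]^d$, and let $e_n=\|\wh f_{n,\lambda_n}-f\|^2$.
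\begin{itemize}
\item[$(i)$] If $d=1$, $Y=\ind{X>1/2}$ and $\lambda_n=n^{1/2}$, then $\E e_n=O(n^{-1/2})$, but $\limsup_n n^{1/2}e_n=\infty$ almost surely.
\item[$(ii)$] Let $Y$ be symmetric and independent of $X$, with $\E Y^2<\infty$ and $\E[Y^2\log_+|Y|]=\infty$. If $\lambda_n=n^{1/(d+2)}$, then $\E e_n=O(n^{-2/(d+2)})$, but $\E\sup_n n^{2/(d+2)}e_n=\infty$.
\end{itemize}
\end{prop}

The proof is in Appendix~\ref{ap:negative}. These examples explain the requirement $q>2$. The first satisfies the inequality in (A3) with $s=1/2$ and $g(x)=|x-1/2|^{-1/2}$, which has all moments of order less than $2$. The second satisfies (A2) with $q=2$.

\section{Strong universal consistency of Mondrian Forests}\label{sec:consistency}

\begin{thm}\label{thm:consistency}
Let $p\in[1,\infty)$ and $\E|Y|^p<\infty$. With probability one,
\[
\|\wh f^{(K_n)}_{n,\lambda_n}-f\|_p\to0
\]
simultaneously for all sequences $K_n\geq1$ and all sequences $(\lambda_n)$ such that $\lambda_n\to\infty$ and $\lambda_n^d/n\to0$.

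Conversely, let $(K_n)$ and $(\lambda_n)$ be deterministic, and suppose that one of these two conditions fails. Then there is a distribution with $Y\in\{0,1\}$ for which $\|\wh f^{(K_n)}_{n,\lambda_n}-f\|_1$ does not tend to $0$ in probability.
\end{thm}

The exceptional event does not depend on the sequences, so these may be chosen from the data and the trees in any way. For binary labels, the excess error probability of the plug-in classifier $\ind{\wh f>1/2}$ is at most $2\|\wh f-f\|_1$, and so tends to $0$ almost surely. The same holds for the majority vote of $K$ trees used in~\cite{mgs17}, whose excess error is at most twice the average excess error of the trees.

The proof, given in Appendix~\ref{ap:consistency}, uses the classical reduction to bounded labels~\cite[Chapter~23]{gkkw}. Two lemmas make this reduction possible. The first controls the size of a tree at all times, where~\cite{mgs17,mgs20} control its expected size at a given time. It is proved in Appendix~\ref{ap:leaves}.

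\begin{lem}[Number of leaves]\label{lem:leaves}
Under {\rm(A1)}, $\E\sup_{\lambda\geq1}(\kappa_\lambda/\lambda^\delta)^2\leq C(d,\delta,C_0)$.
\end{lem}

The second is an almost sure form of Stone's condition~\cite{stone77}, uniform over all lifetimes.

\begin{lem}[Stability of leaf averages]\label{lem:stone}
Let $Z\geq0$ be an integrable function of $(X,Y)$, and let $S_n=\sup_{\lambda\geq0}\int\wh Z_{n,\lambda}\,d\mu$. Almost surely, $\limsup_nS_n\leq C\,\E Z$ for a universal constant $C$, and $\E[\sup_nS_n\cond\D]<\infty$.
\end{lem}

The difficulty comes from cells that receive far fewer points than their mass predicts, since each label in such a cell has a large weight. The algorithm does not discard these cells, and a point belongs to infinitely many cells as $\lambda$ varies. In Appendix~\ref{ap:sparse} we use the fact that the cells with mass in $[u,2u)$ form disjoint chains. This reduces the supremum over $\lambda$ to sums of independent variables.

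\section{Pathwise minimax rates for arbitrary designs}\label{sec:minimax}

We now state the main result. Its first part contains~\eqref{eq:new}. Its second part reduces the pathwise analysis of a large forest to the study of the deterministic function $\bar f_\lambda$.

\begin{thm}\label{thm:main}
Assume {\rm(A1)--(A3)}.
\begin{itemize}
\item[$(i)$] There is a random variable $R$ with $\E R^{r}\leq C$ such that, almost surely, for all $n\geq1$, $\lambda\geq1$ and $K\geq1$,
\[
\|\wh f^{(K)}_{n,\lambda}-f\|^2\leq R\,\Big(\frac1{\lambda^{2s}}+\frac{\lambda^\delta}n\Big).
\]
\item[$(ii)$] Let $\beta>s$ and $c_0>0$. There is a random variable $R'$ with $\E (R')^{r}\leq C'$ such that, almost surely, for all $n\geq1$, $\lambda\geq1$ and $K\geq c_0\lambda^{2(\beta-s)}\log(2\lambda)$,
\[
\|\wh f^{(K)}_{n,\lambda}-\bar f_\lambda\|^2\leq R'\,\Big(\frac1{\lambda^{2\beta}}+\frac{\lambda^\delta}n\Big).
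\]
\end{itemize}
Here $C$ depends only on $d,\delta,C_0,q,\sigma,s,L$, and $C'$ depends in addition on $\beta$ and $c_0$.
\end{thm}

Balancing the two terms in $(i)$ gives the following.

\begin{cor}\label{cor:rate}
Assume {\rm(A1)--(A3)} and let $\lambda_n\geq1$ satisfy $\lambda_n\asymp n^{1/(2s+\delta)}$. Then
\[
\E\Big[\sup_{n\geq1}\sup_{K\geq1}\ n^{2s/(2s+\delta)}\,\|\wh f^{(K)}_{n,\lambda_n}-f\|^2\Big]<\infty ,
\]
uniformly over the distributions that satisfy the assumptions with given constants. In particular, the squared error is almost surely $O(n^{-2s/(2s+\delta)})$.
\end{cor}

For integer $\delta$, this is the minimax rate for $s$-H\"older functions of $\delta$ variables~\cite{stone82}. The case $s=1$, $\delta=d$ implies~\eqref{eq:old}. For binary labels, the excess error of the plug-in classifier is at most
\[
2\|\wh f-f\|\ \mu\big(0<|f-\tfrac12|\leq|\wh f-f|\big)^{1/2},
\]
as in the proof of~\cite[Theorem~6.5]{dgl}. It is therefore almost surely $o(n^{-s/(2s+\delta)})$, which strengthens~\cite[Theorem~3]{mgs17} as well.

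Theorem~\ref{thm:main} is proved in Appendix~\ref{ap:main}, from one lemma for each part of the error. The first is established in Appendix~\ref{ap:approx}.

\begin{lem}[Approximation error]\label{lem:approx}
Let $B_\lambda=\|f_\lambda-f\|^2$. Under {\rm(A3)}, $\E\sup_{\lambda\geq1}(\lambda^{2s}B_\lambda)^r\leq C(d,q,s)L^q$.
\end{lem}

In~\cite{mgs17,mgs20}, this error is bounded point by point through the diameter of $A_\lambda(x)$. That cannot give Lemma~\ref{lem:approx}, because $\lambda\diam A_\lambda(x)$ is unbounded in $\lambda$, as seen in the proof of Proposition~\ref{prop:negative}. Nor can we count on averaging over many leaves of small mass, since $\mu$ is arbitrary. We charge the fluctuations of $B_\lambda$ to \emph{pairs} of points. A pair contributes mainly at the scale where it is separated, and this makes the fluctuations summable over all scales.

\begin{lem}[Estimation error]\label{lem:estim}
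Assume {\rm(A2)}. For every fixed tree, every integer $m\geq1$ and every $\Lambda>0$,
\[
\E\Big(\sup_{m\leq n\leq2m}\ \sup_{\lambda\leq\Lambda}\ m\,\|\wh f_{n,\lambda}-f_\lambda\|^2-C\kappa_\Lambda\Big)_+^r\leq C\kappa_\Lambda ,\qquad C=C(q,\sigma).
\]
\end{lem}

This lemma is proved in Appendix~\ref{ap:estim}. The right side is of order $\kappa_\Lambda$ rather than $\kappa_\Lambda^r$, which lets us sum over dyadic $m$ and $\Lambda$ without a logarithmic loss.

\section{Pathwise minimax rates for smoother functions}\label{sec:smooth}

Let $C^\beta$ be the H\"older class of order $\beta$: derivatives up to order $\lceil\beta\rceil-1$ are bounded, and those of highest order are H\"older with exponent $\beta-\lceil\beta\rceil+1$. We consider two designs, each with a region $G$ on which the error is measured.
\begin{itemize}
\item[(M)] $1<\beta\leq2$, and $\mu$ has a positive $C^{\beta-1}$ density with respect to the surface measure of a compact $C^2$ submanifold of $(0,1)^d$, without boundary and of dimension $\delta\geq1$. Here $G=[0,1]^d$.
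\item[(F)] $\beta>1$ is arbitrary, and $\mu$ has a positive $C^{\beta-1}$ density on $[0,1]^d$. Here $\delta=d$ and $G=[\varepsilon,1-\varepsilon]^d$ for a fixed $\varepsilon\in(0,1/2)$.
\end{itemize}
For $\beta>2$ we use the debiasing of~\cite{cku}. Let $J$ be the largest integer with $2J<\beta$. Let $\omega_0,\dots,\omega_J$ solve the Vandermonde system $\sum_i\omega_i=1$, $\sum_i\omega_i4^{-ik}=0$ for $1\leq k\leq J$, and put
\[
\wt f^{(K)}_{n,\lambda,J}=\sum_{i=0}^J\omega_i\,\wh f^{(K)}_{n,2^i\lambda}.
\]
When $\beta\leq2$, we have $J=0$ and this is the ordinary Mondrian Forest.

\begin{thm}\label{thm:smooth}
Assume {\rm(A2)}, $f\in C^\beta([0,1]^d)$, and either {\rm(M)} or {\rm(F)}. There is a random variable $R$ with $\E R^r<\infty$ such that, almost surely, for all $n\geq1$, $\lambda\geq1$ and $K\geq\lambda^{2\beta-2}\log(2\lambda)$,
\[
\int_G\big(\wt f^{(K)}_{n,\lambda,J}-f\big)^2d\mu\leq R\,\Big(\frac1{\lambda^{2\beta}}+\frac{\lambda^\delta}n\Big).
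\]
The choice $\lambda_n\asymp n^{1/(2\beta+\delta)}$ gives the minimax rate $n^{-2\beta/(2\beta+\delta)}$, both almost surely and in expectation.
\end{thm}

Case (F) makes the rates of~\cite{mgs20,cku} pathwise, at the cost of a logarithmic factor in the number of trees but none in the error. In case (M), the splits are parallel to the ambient axes and the manifold is never estimated.

Since $f$ is Lipschitz, Theorem~\ref{thm:main}$(ii)$ applies with $s=1$ and a small $c_0$ to each of the lifetimes $2^i\lambda$. Theorem~\ref{thm:smooth} then follows from the triangle inequality and the next lemma, proved in Appendix~\ref{ap:bias}.

\begin{lem}[Bias of the infinite forest]\label{lem:bias}
Under the assumptions of Theorem~\ref{thm:smooth}, $|\sum_i\omega_i\bar f_{2^i\lambda}(x)-f(x)|\leq C\lambda^{-\beta}$ for all $\lambda\geq1$ and all $x\in G$ in the support of $\mu$.
\end{lem}

Neither the smoothness nor the dimension has to be known. Suppose that $|Y|\leq1$, and apply the usual hold-out method~\cite[Chapter~7]{gkkw}. At time $n$, form the estimates $\wt f^{(n)}_{\lceil n/2\rceil,\lambda,J}$ for integers $1\leq\lambda\leq n$ and $0\leq J<n$, clipped to $[-1,1]$. Let $f_n^*$ be one with the smallest squared error on the remaining observations that fall in $G$.

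\begin{cor}\label{cor:adapt}
If $|Y|\leq1$, then $\int_G(f_n^*-f)^2d\mu$ is almost surely $O(n^{-2s/(2s+\delta)})$ under {\rm(A1)} and {\rm(A3)}, for either choice of $G$. It is almost surely $O(n^{-2\beta/(2\beta+\delta)})$ under the assumptions of Theorem~\ref{thm:smooth}.
\end{cor}

\section{Conclusion and future work}

A single run of an online Mondrian Forest stays within a finite random factor of the minimax rate at all times. The error bound is uniform in the tuning parameters, and its exponent is governed by the dimension of the data.

Several questions remain. We do not know whether Lemma~\ref{lem:approx} has an almost sure analogue when $g$ is only square integrable, or whether the logarithm in the number of trees in Theorem~\ref{thm:smooth} can be removed. Our argument on manifolds stops at $\beta=2$. Going further would require a higher-order expansion of the bias near the points where the manifold is tangent to a coordinate hyperplane.

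\newpage
\appendix
\begin{center}\Large Supplementary material\end{center}

Below, $C$ and $c$ are positive constants that may change from line to line and depend only on the parameters of the statement being proved. We often use the inequality of von Bahr and Esseen~\cite{vbe}: for independent centered variables $U_i$ and $1\leq r\leq2$,
\begin{equation}\label{eq:vbe}
\E\Big|\sum_iU_i\Big|^r\leq2\sum_i\E|U_i|^r .
\end{equation}
All processes indexed by $\lambda$ are right-continuous, so the suprema we consider are measurable.

\section{Proof of Lemma~\ref{lem:leaves}: number of leaves}\label{ap:leaves}

Fix a dyadic $\Lambda$, and let $\mathcal Q$ be the set of grid cubes of side $1/\Lambda$ with positive mass. Let $k_Q$ be the number of leaves of the restriction of $M_\Lambda$ to $Q$. As in~\cite{mgs17}, we start from $\kappa_\Lambda\leq\Sigma_\Lambda:=\sum_{Q\in\mathcal Q}k_Q$. Since $\Lambda|Q|=d$, Fact~\ref{fact:basic} gives $\E k_Q^4\leq C$. In particular $\E\Sigma_\Lambda\leq C\Lambda^\delta$.

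We next bound the variance of $\Sigma_\Lambda$. Let the centers of $Q\neq Q'$ be at $\ell^\infty$ distance $D/\Lambda$. The side lengths of the smallest box containing both cubes sum to at least $D/\Lambda$. Consider the first cut that hits this box, and let $\tau$ be its time. The event $H$ that this cut hits $Q$ or $Q'$ has probability at most $2d/D$.

Outside $H$, the cut separates $Q$ from $Q'$, and both cubes are still uncut at time $\tau$. Given $H^c$, their numbers of pieces at time $\tau+\Lambda$ are therefore independent, have the laws of $k_Q$ and $k_{Q'}$, and are at least $k_Q$ and $k_{Q'}$. Using H\"older's inequality on $H$, we get
\[
\E[k_Qk_{Q'}]\leq\E k_Q\,\E k_{Q'}+CD^{-1/2}.
\]
At most $(2D+1)^d$ cubes have their center within distance $D/\Lambda$ of that of $Q$. Ordering the cubes $Q'$ by distance to $Q$ gives
\[
\mathrm{Var}(\Sigma_\Lambda)\leq C\,\#\mathcal Q\sum_{i\leq\#\mathcal Q}i^{-1/(2d)}\leq C\Lambda^{2\delta-\delta/(2d)} .
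\]
Hence, over dyadic $\Lambda$,
\[
\E\sup_\Lambda(\Sigma_\Lambda/\Lambda^\delta)^2\leq C+2\sum_\Lambda\Lambda^{-2\delta}\,\mathrm{Var}(\Sigma_\Lambda)\leq C .
\]
The lemma follows because $\kappa_\lambda$ is nondecreasing in $\lambda$. \qed

\section{Proof of Lemma~\ref{lem:approx}: approximation error}\label{ap:approx}

We have $B_\lambda=\sum_{A\in M_\lambda}v(A)$, where
\[
v(A)=\int_A(f-f_A)^2d\mu=\frac1{2\mu(A)}\iint_{A\times A}(f(x)-f(y))^2\,\mu(dx)\mu(dy).
\]
Condition (A3) and Jensen's inequality give, respectively,
\begin{equation}\label{eq:v}
v(A)\leq2\diam(A)^{2s}\int_Ag^2d\mu,\qquad v(A)^r\leq\mu(A)^{r-2}\iint_{A\times A}|f(x)-f(y)|^q\,\mu(dx)\mu(dy).
\end{equation}

\paragraph{One scale.}
Condition on $M_\lambda$. The first inequality in~\eqref{eq:v}, together with Fact~\ref{fact:cell} applied in each leaf, yields
\[
\E[B_{2\lambda}\cond M_\lambda]\leq2(6d)^sL^2\lambda^{-2s}.
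\]
Moreover, $B_{2\lambda}$ is a sum of conditionally independent contributions, one for each $A\in M_\lambda$. The contribution of $A$ lies in $[0,v(A)]$, since refining a partition decreases the error. By~\eqref{eq:vbe}, the variable $\Delta_\lambda=B_{2\lambda}-\E[B_{2\lambda}\cond M_\lambda]$ satisfies $\E|\Delta_\lambda|^r\leq2\,\E\sum_{A\in M_\lambda}v(A)^r$.

\paragraph{Summing over scales.}
Let $\lambda$ range over $\{1/2,1,2,\dots\}$. For $x\neq y$, let $\pi(x,y)$ be the mass of the smallest cell that contains both points. They share a leaf of $M_\lambda$ exactly when $\lambda<\tau(x,y)$, and that leaf has mass at least $\pi(x,y)$. We use the second inequality in~\eqref{eq:v}, the fact that $r\leq2$, the bound $\sum_{\lambda<\tau}\lambda^{qs}\leq C\tau^{qs}$, condition (A3), and the symmetry between $x$ and $y$. This gives
\begin{equation}\label{eq:pairs}
\sum_\lambda\lambda^{qs}\,\E|\Delta_\lambda|^r\leq C\int g(x)^q\ \E\bigg[\int_{y\neq x}\big(\tau(x,y)|x-y|_1\big)^{qs}\,\pi(x,y)^{r-2}\,\mu(dy)\bigg]\mu(dx).
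\end{equation}

Fix the tree and $x$. The set $\{y\neq x:\pi(x,y)\leq u\}$ is either empty or contained in the largest cell of mass at most $u$ that contains $x$. Its mass is thus at most $u$, and consequently
\[
\int_{y\neq x}\pi(x,y)^{-a}\mu(dy)\leq\frac1{1-a}\qquad(0\leq a<1).
\]
On the other hand, $\tau(x,y)|x-y|_1$ is a standard exponential variable for every $y\neq x$, so it has all moments. Choose $p>1$ with $p(2-r)<1$, and apply H\"older's inequality with respect to the tree and $y$ jointly. It shows that the expectation on the right of~\eqref{eq:pairs} is at most $C$, uniformly in $x$. So~\eqref{eq:pairs} is at most $CL^q$.

Finally, for $\lambda'\in[2\lambda,4\lambda)$ we have
\[
(\lambda')^{2s}B_{\lambda'}\leq16\lambda^{2s}B_{2\lambda}\leq CL^2+16\lambda^{2s}|\Delta_\lambda| .
\]
Bounding the $r$th power of $\sup_\lambda\lambda^{2s}|\Delta_\lambda|$ by the sum of the $r$th powers concludes the proof. \qed

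\section{Proof of Lemmas~\ref{lem:stone} and~\ref{lem:estim}: leaf averages}\label{ap:sparse}

In this appendix we condition on the tree, and $m\geq1$ is an integer.

\subsection{Poisson arrival times}

Let $(\nu_t)_{t\geq0}$ be a Poisson process of unit rate, independent of the data, and let the $i$th observation arrive at its $i$th jump. The observations that fall in disjoint sets, together with their arrival times, then form independent Poisson processes. The event
\[
\Omega_m=\{\nu_{m/2}\leq m,\ \ \nu_{9m}-\nu_{m/2}\geq2m\}
\]
is independent of the data. It has probability at least $1/4$, by the inequalities of Markov and Chebyshev. Therefore, if $U$ is a function of the data and $U\leq\wt U$ on $\Omega_m$, then for every constant $a$,
\begin{equation}\label{eq:poisson}
\E(U-a)_+^r\leq4\,\E(\wt U-a)_+^r .
\end{equation}

\subsection{Sparse cells}

Call a cell $A$ \emph{sparse} if $m\mu(A)\geq1$ and $N_m(A)\leq m\mu(A)/8$. If $A$ is not sparse and $n\geq m$, then
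\begin{equation}\label{eq:regular}
m\mu(A)\leq8\max(N_n(A),1).
\end{equation}
For $z_0\in\{0,1\}$ and a function $Z\geq0$ of $(X,Y)$, define
\[
W_\Lambda(z_0,Z)=\sup_{\lambda\leq\Lambda}\ \sum_{A\in M_\lambda\text{ sparse}}m\mu(A)\Big(z_0+\sum_{i\leq2m}Z_i\ind{X_i\in A}\Big).
\]

\begin{lem}\label{lem:sparse}
$(i)$ For a universal $C$ and all $\Lambda\leq\infty$, $\E\big(W_\Lambda(0,Z)-Cm\,\E Z\big)_+^2\leq Cm\,\E Z^2$.

$(ii)$ If $\E[Z^r\cond X]\leq1$ and $\Lambda<\infty$, then $\E\big(W_\Lambda(1,Z)-C\kappa_\Lambda\big)_+^r\leq C\kappa_\Lambda$.
\end{lem}

\begin{proof}
By monotone convergence we may assume $\Lambda<\infty$. Only the finitely many cells born by time $\Lambda$ are considered. Say that $A$ has level $j\geq0$ if $2^j\leq m\mu(A)<2^{j+1}$. The maximal cells of level $j$ are disjoint, and we denote their collection by $\mathcal T_j$.

Two cells of level $j$ inside the same $T\in\mathcal T_j$ cannot be disjoint, as their total mass would exceed $\mu(T)$. These cells therefore form a chain, with a smallest element $T^\circ$. A partition $M_\lambda$ contains at most one cell of this chain. If that cell is sparse, then $N_m(T^\circ)\leq2^{j-2}$. Thus, on $\Omega_m$,
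\[
W_\Lambda(z_0,Z)\leq\wt W:=\sum_{j\geq0}2^{j+1}\sum_{T\in\mathcal T_j}\chi_TV_T,
\]
where
\[
\chi_T=\ind{N_{\nu_{m/2}}(T^\circ)\leq2^{j-2}},\qquad V_T=z_0+\sum_{i\leq\nu_{9m}}Z_i\ind{X_i\in T}.
\]
For each $j$, the products $\chi_TV_T$ with $T\in\mathcal T_j$ are independent.

Let $u\in\{1,r\}$. The count $N_{\nu_{m/2}}(T^\circ)$ is Poisson with mean at least $2^{j-1}$, so $\E\chi_T\leq e^{-2^j/16}$ by Chernoff's bound. The number $N$ of terms in the sum defining $V_T$ is Poisson with mean at most $18\cdot2^j$. The $u$th power of this sum is at most $N$ times the sum of the $u$th powers. Hence
\[
\E V_T^u\leq C4^j\big(z_0+\E[Z^u\cond X\in T]\big).
\]
Given $N_{\nu_{m/2}}(T^\circ)=k$, the variable $V_T$ is a sum of $k$ i.i.d.\ nonnegative terms and an independent remainder whose law does not depend on $k$. Its conditional $u$th moment is thus nondecreasing in $k$, whereas $\chi_T$ is nonincreasing in $k$. Chebyshev's association inequality gives $\E[\chi_TV_T^u]\leq\E\chi_T\,\E V_T^u$.

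Put $\Theta_u=\max_j\sum_{T\in\mathcal T_j}(z_0+\E[Z^u\cond X\in T])$. The bounds above give $\E\wt W\leq C\Theta_1$. By~\eqref{eq:vbe} within each level and Minkowski's inequality across levels,
\[
\big(\E|\wt W-\E\wt W|^r\big)^{1/r}\leq C\sum_{j\geq0}2^{j}\big(4^je^{-2^j/16}\Theta_r\big)^{1/r}\leq C\Theta_r^{1/r}.
\]
Now~\eqref{eq:poisson} yields $\E(W_\Lambda(z_0,Z)-C\Theta_1)_+^r\leq C\Theta_r$, for any $r\in(1,2]$. For $(i)$, take $r=2$ and note that $\Theta_u\leq m\E Z^u$, because $\mu(T)\geq1/m$. For $(ii)$, note that $\Theta_u\leq2\kappa_\Lambda$, because $\#\mathcal T_j\leq\kappa_\Lambda$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stone}}

Let $m$ range over the dyadic numbers, and put $Z^{[m]}=Z\ind{Z\leq m}$. We have $\sum_m2m\,\P(Z>m)\leq4\,\E Z$. By the Borel--Cantelli lemma, there is an almost surely finite dyadic $m_0$, depending only on $\D$, such that $Z_i=Z_i^{[m]}$ whenever $m\geq m_0$ and $i\leq2m$.

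Let $m\geq m_0$ and $m\leq n\leq2m$. Using~\eqref{eq:regular} on the leaves that are not sparse, we get
\[
S_n\leq\frac8m\sum_{i\leq2m}Z_i+C\,\E Z+F_m,\qquad F_m=\Big(\frac{W_\infty(0,Z^{[m]})}m-C\,\E Z\Big)_+ .
\]
By Lemma~\ref{lem:sparse}$(i)$, for every tree,
\[
\sum_m\E F_m^2\leq C\sum_m\frac{\E[Z^2\ind{Z\leq m}]}m\leq2C\,\E Z .
\]
Thus $F_m\to0$ almost surely, and $\sup_mF_m$ is integrable with respect to the data and the tree jointly. The strong law of large numbers gives the first claim. The second follows from the same bound, since $S_n\leq\max_{i\leq m_0}Z_i$ for $n\leq m_0$. \qed

\subsection{Proof of Lemma~\ref{lem:estim}}\label{ap:estim}

By scaling we may take $\sigma=1$, so that $|f|\leq1$. Fix $m\leq n\leq2m$ and $\lambda\leq\Lambda$, and write
\[
m\|\wh f_{n,\lambda}-f_\lambda\|^2=\sum_{A\in M_\lambda}m\mu(A)(\wh f_A-f_A)^2,
\]
where $\wh f_A$ is the value of the estimate on $A$. The sparse leaves contribute at most $2W_\Lambda(1,Y^2)$, to which Lemma~\ref{lem:sparse}$(ii)$ applies. The empty leaves that are not sparse contribute at most $8\kappa_\Lambda$, by~\eqref{eq:regular}. It remains to prove the bound of the lemma for the supremum $U$, over $n$ and $\lambda$, of the contribution of the other leaves.

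\paragraph{Reduction to the finest partition.}
Let $A$ be such a leaf, so that $m\mu(A)\leq8N_n(A)$. For $B\in M_\Lambda$, put $T_n(B)=\sum_{i\leq n}(Y_i-f_B)\ind{X_i\in B}$. Since $\sum_{B\subset A}\mu(B)(f_B-f_A)=0$, we have for every $t$
\[
N_n(A)(\wh f_A-f_A)=\sum_{B\subset A}T_n(B)+\sum_{B\subset A}\big(N_n(B)-t\mu(B)\big)(f_B-f_A).
\]
If $0<t\leq9m$, then $N_n(A)+t\mu(A)\leq73N_n(A)$. Applying the Cauchy--Schwarz inequality to each sum, we obtain
\[
m\mu(A)(\wh f_A-f_A)^2\leq C\sum_{B\subset A}\bigg[\frac{T_n(B)^2}{N_n(B)}+\frac{(N_n(B)-t\mu(B))^2}{N_n(B)+t\mu(B)}\bigg].
\]
Let $\zeta_B$ be the supremum of the bracket over $t\in[m/2,9m]$, with $n=\nu_t$. On $\Omega_m$, every integer $n\in[m,2m]$ equals $\nu_t$ for some such $t$. Hence $U\leq C\sum_{B\in M_\Lambda}\zeta_B$ on $\Omega_m$. This is a sum of $\kappa_\Lambda$ independent variables. By~\eqref{eq:vbe} and~\eqref{eq:poisson}, it suffices to show that $\E\zeta_B^r\leq C$.

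\paragraph{Moments of $\zeta_B$.}
Put $a=m\mu(B)$. Let $N'$ and $N''$ count the arrivals in $B$ during $[0,m/2]$ and $(m/2,9m]$. They are independent Poisson variables with means $a/2$ and $17a/2$.

Given the arrival times in $B$, the terms of $T_n(B)$ are i.i.d.\ and centered, with $q$th moment at most $2^q$. By the inequalities of Doob and Marcinkiewicz--Zygmund, the supremum of the first term of the bracket has $r$th moment at most
\[
C\,\E\Big(\frac{N'+N''}{N'\vee1}\Big)^r\leq C\Big(1+\E[(N'')^2]\;\E[(N'\vee1)^{-2}]\Big)\leq C .
\]
In the last step we used $\E(N'')^2\leq C(a+a^2)$ and $\E(N'\vee1)^{-2}\leq\min(1,24/a^2)$. The latter follows from $(k\vee1)^{-2}\leq6/((k+1)(k+2))$.

If $a\leq1$, the second term of the bracket is at most $N'+N''+9$, which has bounded second moment. If $a>1$, it is at most $(2/a)\sup_{t\leq9m}(N_{\nu_t}(B)-t\mu(B))^2$. This also has bounded second moment, by Doob's $L^4$ inequality for the compensated Poisson process. \qed

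\section{Proof of Proposition~\ref{prop:negative}: two counterexamples}\label{ap:negative}

$(i)$ Let $U_\lambda$ and $V_\lambda$ be the distances from $1/2$ to the two ends of its leaf, and let $H_\lambda=\min(U_\lambda,V_\lambda)$. Then $B_\lambda=U_\lambda V_\lambda/(U_\lambda+V_\lambda)\in[H_\lambda/2,H_\lambda]$. Since $\E H_\lambda\leq1/(2\lambda)$, Lemmas~\ref{lem:leaves} and~\ref{lem:estim} give $\E e_n\leq C(1/\lambda_n+\lambda_n/n)=O(n^{-1/2})$.

For $\lambda>2u$ we have $\P(\lambda H_\lambda>u)=e^{-2u}$. So the event $\{\limsup_n\lambda_nH_{\lambda_n}\geq u\}$ has positive probability. In dimension one, the positions and birth times of the cuts form a Poisson process. Deleting the cuts born before a fixed time does not affect the event, because these cuts are at positive distance from $1/2$ and $H_\lambda\to0$. By Kolmogorov's zero--one law, the event has probability one. This holds for every $u$, and $e_n\geq B_{\lambda_n}\geq H_{\lambda_n}/2$.

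$(ii)$ Here $f=0$, and the bound on $\E e_n$ is~\cite[Proposition~4]{mgs17}. Let $N=N_n(A_{\lambda_n}(X))$, with $X$ independent of the data and the tree. The signs of the $Y_i$ are independent and symmetric, so
\[
\E\big[e_n\,\big|\,(|Y_i|)_{i\geq1}\big]=\E\Big[\frac{\ind{N\geq1}}N\Big]\,\frac1n\sum_{i\leq n}Y_i^2\geq\frac{\P(N\geq1)^2}{\E N}\,\frac1n\sum_{i\leq n}Y_i^2 .
\]
By Fact~\ref{fact:cell}, $\E N\leq2^dn^{2/(d+2)}$. Also $\P(N=0)=\E\sum_A\mu(A)(1-\mu(A))^n\leq\E\kappa_{\lambda_n}/n\to0$, so that $\inf_n\P(N\geq1)>0$. Therefore
\[
\E\sup_nn^{2/(d+2)}e_n\geq c\,\E\sup_n\frac1n\sum_{i\leq n}Y_i^2 .
\]
By a theorem of Burkholder~\cite{burk}, the right side is finite only if $\E[Y^2\log_+|Y|]<\infty$. \qed

\section{Proof of Theorem~\ref{thm:consistency}: strong universal consistency}\label{ap:consistency}

For an integer $h\geq1$, let $\mathcal I_h=\{(n,\lambda):\lambda\geq h,\ n\geq h\lambda^d\}$. These sets decrease with $h$, and any admissible sequence $(n,\lambda_n)$ eventually stays in each of them. We first show that, for a single tree,
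\[
\Delta_h:=\sup_{(n,\lambda)\in\mathcal I_h}\|\wh f_{n,\lambda}-f\|_p^p\to0\quad\text{almost surely as }h\to\infty .
\]

\paragraph{Bounded labels.}
Assume $|Y|\leq b$. The integral $\int\diam(A_\lambda(x))^2\mu(dx)$ is nonincreasing in $\lambda$ and its mean tends to $0$, so it tends to $0$ almost surely. On this event, the leaf averages of any continuous function converge to it in $L^p(\mu)$. Averaging is a contraction and continuous functions are dense, so $\|f_\lambda-f\|_p\to0$.

Next, since $|\wh f_{n,\lambda}|\leq b$,
\[
\|\wh f_{n,\lambda}-f_\lambda\|_1\leq D_{n,\lambda}:=\sum_{A\in M_\lambda}\bigg(b\Big|\frac{N_n(A)}n-\mu(A)\Big|+\Big|\frac1n\sum_{i\leq n}Y_i\ind{X_i\in A}-\mu(A)f_A\Big|\bigg).
\]
The quantity $D_{n,\lambda}$ is nondecreasing in $\lambda$. Given the tree, its mean is at most $2b\sqrt{\kappa_\lambda/n}$, and changing one observation changes it by at most $4b/n$. Let $\kappa^*=\sup_{\lambda\geq1}\kappa_\lambda/\lambda^d$, which is finite by Lemma~\ref{lem:leaves}. As for ordinary histograms~\cite[Chapter~9]{dgl}, McDiarmid's inequality and the Borel--Cantelli lemma give, for every integer $h_0\geq1$,
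\[
\limsup_nD_{n,(n/h_0)^{1/d}}\leq2b\sqrt{\kappa^*/h_0}\quad\text{almost surely}.
\]
Hence $\sup_{\mathcal I_h}\|\wh f_{n,\lambda}-f_\lambda\|_1\to0$. All the functions involved are bounded by $b$, so $\Delta_h\to0$.

\paragraph{General labels.}
Write $Y=Y'+Y''$ with $Y'=Y\ind{|Y|\leq b}$, and let $Z=|Y''|^p$. Jensen's inequality gives $|\wh{Y''}_{n,\lambda}|^p\leq\wh Z_{n,\lambda}$ and $\E|\E[Y''\cond X]|^p\leq\E Z$. By the bounded case and Lemma~\ref{lem:stone},
\[
\lim_h\Delta_h^{1/p}\leq(C^{1/p}+1)(\E Z)^{1/p}\quad\text{almost surely}.
\]
Letting $b\to\infty$ along the integers proves that $\Delta_h\to0$.

\paragraph{From trees to forests.}
Lemma~\ref{lem:stone} with $Z=|Y|^p$ gives $\E[\Delta_1\cond\D]<\infty$. By dominated convergence, $\E[\Delta_h\cond\D]\to0$ almost surely. Given $\D$, the copies $\Delta_h^k$ of $\Delta_h$ attached to the successive trees are i.i.d., so their averages form a reverse martingale. Doob's inequality yields
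\[
\P\Big(\sup_K\frac1K\sum_{k\leq K}\Delta_h^k>u\ \Big|\ \D\Big)\leq\frac{\E[\Delta_h\cond\D]}u\to0\qquad(u>0).
\]
The supremum on the left is nonincreasing in $h$, so it tends to $0$ almost surely. By convexity, it bounds $\|\wh f^{(K)}_{n,\lambda}-f\|_p^p$ for all $K$ and all $(n,\lambda)\in\mathcal I_h$.

\paragraph{The converse.}
Let $X$ be uniform. With binary labels the error is bounded, so it suffices to show that its mean does not tend to $0$.

If $\lambda_n\leq\Lambda$ along a subsequence, let $Y$ indicate that the first coordinate of $X$ exceeds $1/2$. Each tree is trivial with probability at least $e^{-d\Lambda}$. So $\E\wh f^{(K_n)}_{n,\lambda_n}(x)\geq e^{-d\Lambda}/2$ for all $x$, while $f=0$ on half of the cube. (For constant lifetimes, compare~\cite[Proposition~1]{mgs17}.)

If $\lambda_n^d\geq cn$ along a subsequence, let $Y=1$. By Jensen's inequality, for large $n$ in the subsequence,
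\[
\E\big[1-\wh f^{(K_n)}_{n,\lambda_n}(x)\big]=\E\big(1-\vol A_{\lambda_n}(x)\big)^n\geq\big(1-2^d/(cn)\big)^n,
\]
which has a positive limit. \qed

\section{Proof of Theorem~\ref{thm:main}: the uniform error bound}\label{ap:main}

\subsection{Estimation error at all scales}

Fix $\gamma>0$ and define, for a single tree,
\[
R_\gamma=\sup_{n\geq1,\ \lambda\geq1}\frac{\|\wh f_{n,\lambda}-f_\lambda\|^2}{\lambda^{-2\gamma}+\lambda^\delta/n}.
\]
We claim that $\E R_\gamma^r\leq C$. For dyadic $m$ and $\Lambda$, let $F_{m,\Lambda}$ be the positive part in Lemma~\ref{lem:estim}, and let $w_{m,\Lambda}=m\Lambda^{-2\gamma}+\Lambda^\delta$. If $m\leq n<2m$ and $\Lambda/2<\lambda\leq\Lambda$, the denominator above is at least $c\,w_{m,\Lambda}/m$. Therefore
\[
R_\gamma\leq C\sup_\Lambda\frac{\kappa_\Lambda}{\Lambda^\delta}+C\sup_{m,\Lambda}\frac{F_{m,\Lambda}}{w_{m,\Lambda}} .
\]
Lemma~\ref{lem:leaves} controls the first term. By Lemmas~\ref{lem:leaves} and~\ref{lem:estim}, $\E F_{m,\Lambda}^r\leq C\Lambda^\delta\leq Cw_{m,\Lambda}$. With $\theta=\delta/(2\gamma+\delta+1)$, we have
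\[
w_{m,\Lambda}\geq(m\Lambda^{-2\gamma})^\theta(\Lambda^\delta)^{1-\theta}=(m\Lambda)^\theta .
\]
So the $r$th moment of the second term is at most $C\sum_{m,\Lambda}(m\Lambda)^{-\theta(r-1)}$. This sum over dyadic numbers is finite because $r>1$, which proves the claim.

\subsection{Proof of part $(i)$}

For a single tree, $\|\wh f_{n,\lambda}-f\|^2=\|\wh f_{n,\lambda}-f_\lambda\|^2+B_\lambda$. So the bound holds for $K=1$ with the variable $R^1=R_s+\sup_{\lambda\geq1}\lambda^{2s}B_\lambda$, whose $r$th moment is bounded by the claim and Lemma~\ref{lem:approx}. Let $R^k$ be the same variable for the $k$th tree. By convexity, the bound holds for all $K$ with $R=\sup_KK^{-1}\sum_{k\leq K}R^k$. Given $\D$, the $R^k$ are i.i.d., and Doob's inequality for reverse martingales gives $\E R^r\leq(\frac r{r-1})^r\,\E(R^1)^r$.

\subsection{Proof of part $(ii)$}

Let $f_\lambda^k$ and $B_\lambda^k$ refer to the $k$th tree, and let $f_\lambda^{(K)}=K^{-1}\sum_{k\leq K}f^k_\lambda$. The preceding argument, applied to $R_\beta$, bounds $\|\wh f^{(K)}_{n,\lambda}-f^{(K)}_\lambda\|^2$ as required. It remains to control, for dyadic $\Lambda$,
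\[
U_{K,\Lambda}=\sup_{\Lambda\leq\lambda\leq2\Lambda}\|f_\lambda^{(K)}-\bar f_\lambda\| .
\]
Let $\epsilon_k$ be independent random signs, and let $\Xi_\lambda=\sum_{k\leq K}\epsilon_k(f_\lambda^k-f)$. By symmetrization, $\E U_{K,\Lambda}^q\leq(2/K)^q\,\E\sup_\lambda\|\Xi_\lambda\|^q$.

Condition on the trees. The function $V(\lambda)=\sum_{k\leq K}B_\lambda^k$ is nonincreasing and takes finitely many values on $[\Lambda,2\Lambda]$. The partitions of each tree are nested, so $\sum_k\|f^k_\lambda-f^k_{\lambda'}\|^2=|V(\lambda)-V(\lambda')|$. In a Hilbert space, $\E\|\sum_k\epsilon_ku_k\|^4\leq3(\sum_k\|u_k\|^2)^2$. Hence
\[
\E_\epsilon\|\Xi_\Lambda\|^4\leq3V(\Lambda)^2,\qquad\E_\epsilon\|\Xi_\lambda-\Xi_{\lambda'}\|^4\leq3\,|V(\lambda)-V(\lambda')|^2 .
\]
We now apply Kolmogorov's chaining argument. For each $i\geq0$, cut $[0,V(\Lambda)]$ into $2^i$ equal intervals. For each interval that contains a value $V(\lambda)$, choose one such $\lambda$ as its representative, taking $\Lambda$ when $i=0$. Link each representative at level $i\geq1$ to that of the parent interval. There are at most $2^i$ links at level $i$, and the increment of $\Xi$ along each has $L^4$ norm at most $C(2^{-i}V(\Lambda))^{1/2}$. Since $\Xi_\lambda$ depends on $\lambda$ only through $V(\lambda)$, every $\Xi_\lambda$ is reached after finitely many links. Thus
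\[
\big(\E_\epsilon\sup_\lambda\|\Xi_\lambda\|^4\big)^{1/4}\leq CV(\Lambda)^{1/2}\sum_{i\geq0}2^{i/4-i/2}\leq CV(\Lambda)^{1/2}.
\]
Recall that $q\leq4$, and that $\E V(\Lambda)^r\leq K^r\E B_\Lambda^r\leq CK^r\Lambda^{-qs}$ by Lemma~\ref{lem:approx}. We conclude that $\E U_{K,\Lambda}^q\leq CK^{-r}\Lambda^{-qs}$.

For $\lambda\in[\Lambda,2\Lambda]$, the condition on $K$ implies $K\geq K_\Lambda:=\lceil c_0\Lambda^{2(\beta-s)}\log(2\Lambda)\rceil$. The sequence $(U_{K,\Lambda})_K$ is a reverse submartingale, as it is a convex function of an average of i.i.d.\ terms. By Doob's inequality,
\[
\sum_{\Lambda\text{ dyadic}}\E\sup_{K\geq K_\Lambda}\big(\Lambda^{2\beta}U_{K,\Lambda}^2\big)^r\leq C\sum_{\Lambda\text{ dyadic}}\Lambda^{q(\beta-s)}K_\Lambda^{-r}\leq C\sum_{\Lambda\text{ dyadic}}(\log2\Lambda)^{-r}\leq C .
\]
So the supremum of $\lambda^{2\beta}\|f^{(K)}_\lambda-\bar f_\lambda\|^2$ over the admissible pairs $(\lambda,K)$ has bounded $r$th moment. The triangle inequality completes the proof. \qed

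\section{Proof of Lemma~\ref{lem:bias}: bias of the infinite forest}\label{ap:bias}

Put $h=1/\lambda$, and represent the leaf of $x$ as in Fact~\ref{fact:cell}. Let $D=\sum_i\xi_i$. This variable has all moments, and every point of $Q(\xi)$ has norm at most $D$. All bounds below are uniform in $x$ and $\xi$.

\subsection{Curved supports}

Assume (M). Let $\mathcal M$ be the manifold, $\rho$ the density, and $T$ the tangent space at $x\in\mathcal M$. By compactness, there are constants $r_0\in(0,1]$ and $C_1$, independent of $x$, with the following properties. The ball $B(x,r_0)$ lies in the cube. Its intersection with $\mathcal M$ is contained in a graph
\[
\{x+u+\varphi(u):u\in T,\ |u|\leq r_0\}\subset\mathcal M,
\]
where $\varphi(u)\perp T$, $|\varphi(u)|\leq C_1|u|^2$ and $\|d\varphi(u)\|\leq C_1|u|$. In the coordinate $u$, the density of $\mu$ is bounded below and equals $\rho(x)+O(|u|^{\beta-1})$. The regression function equals $f(x)+\nabla f(x)\cdot u+O(|u|^\beta)$.

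\paragraph{Reduction to barycenters.}
For $S\subset T$, let $b(S)$ be its barycenter for the Lebesgue measure on $T$. When $hD\leq r_0$, the part of $\mathcal M$ in the leaf of $x$ is parametrized by $u=hv$, with $v$ in
\[
S'=\{v\in T:|hv|\leq r_0,\ v+h^{-1}\varphi(hv)\in Q(\xi)\}.
\]
By orthogonality, $S'\subset B(0,D)$. The expansions above give
\[
f_\lambda(x)-f(x)=h\,\nabla f(x)\cdot b(S')+O((hD)^\beta).
\]
Let $S(\xi)=Q(\xi)\cap T$ be the corresponding flat section. Since $Q(\xi)$ and $-Q(\xi)$ have the same law, $\E\,b(S(\xi))=0$. When $hD>r_0$, both $f_\lambda(x)-f(x)$ and $h\,b(S(\xi))$ are $O((hD)^\beta)$. As $\beta\leq2$, it is therefore enough to prove that
\begin{equation}\label{eq:bary}
\E\big[|b(S')-b(S(\xi))|\ind{hD\leq r_0}\big]\leq Ch .
\end{equation}

\paragraph{Comparison with flat sections.}
Let $V(\xi)$ be the $\delta$-dimensional volume of $S(\xi)$. Write $\xi\pm\eta$ for the vector obtained by adding $\pm\eta$ to every coordinate. Define
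\[
\Gamma_\eta(\xi)=1-\frac{V(\xi-\eta)}{V(\xi+\eta)}\ \text{ if }\min_i\xi_i>\eta,\qquad\Gamma_\eta(\xi)=1\ \text{ otherwise}.
\]
Suppose that $hD\leq r_0$ and $\eta\geq C_1hD^2$. If $\min_i\xi_i>\eta$, both $S'$ and $S(\xi)$ contain $S(\xi-\eta)$ and are contained in $S(\xi+\eta)\cap B(0,D)$. Each of their barycenters is then within $2D\Gamma_\eta(\xi)$ of $b(S(\xi-\eta))$. So, in all cases,
\begin{equation}\label{eq:sandwich}
|b(S')-b(S(\xi))|\leq4D\,\Gamma_\eta(\xi).
\end{equation}

\paragraph{Shifting the faces.}
Let $\E'$ denote expectation when the $\xi_i$ are independent exponentials of rate $1/2$. We claim that
\begin{equation}\label{eq:shift}
\E'\Gamma_\eta\leq C\eta\qquad(\eta>0).
\end{equation}
We may assume $\eta\leq1$. For each $i$, the section $S(\xi)$ contains half of the ball of $T$ centered at $0$ with radius $m_i=\min_{k\neq i}\xi_k$. Thus $c\,m_i^\delta\leq V(\xi)\leq CD^\delta$, whatever the orientation of $T$. In particular $\E'|\log V|\leq C$. On $\{\xi_i\leq2\eta\}$, we have
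\[
|\log V(\xi)|\leq C\Big(1+|\log m_i|+\sum_{k\neq i}\xi_k\Big),
\]
and the right side is integrable and independent of $\xi_i$. Hence $\E'[|\log V|\ind{\min_i\xi_i\leq2\eta}]\leq C\eta$.

The inequality $1-y\leq-\log y$ and the lack of memory of the exponential law give
\[
\E'\Gamma_\eta\leq d\eta+\E'\big[\log V(\xi+2\eta)-\log V(\xi)\big].
\]
The law of $\xi+2\eta$ has density $e^{2d\eta}\ind{\min_i\xi_i>2\eta}$ with respect to that of $\xi$. So the last expectation is at most
\[
(e^{2d\eta}-1)\,\E'|\log V|+\E'\big[|\log V|\ind{\min_i\xi_i\leq2\eta}\big]\leq C\eta,
\]
which proves~\eqref{eq:shift}.

Finally, the standard exponential law of $\xi$ has density $4^de^{-D/2}$ with respect to the law of rate $1/2$. On $\{k-1\leq D<k\}$, apply~\eqref{eq:sandwich} with $\eta=C_1hk^2$. By~\eqref{eq:shift}, the left side of~\eqref{eq:bary} is at most $C\sum_{k\geq1}k\,e^{-k/2}\,hk^2\leq Ch$. \qed

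\subsection{Full-dimensional supports}

Assume (F), and let $\rho$ be the density. The expansion below is that of~\cite[Lemma~1]{cku}. We include the argument because we need it uniformly in $x\in G$.

Write $Q=Q(\xi)$ and $y=hD$, and let $\langle\cdot\rangle$ denote the average over $u\in Q$. If $y\leq\varepsilon$, Taylor's formula gives
\[
f_\lambda(x)-f(x)=\frac{\langle(f(x+hu)-f(x))\rho(x+hu)\rangle}{\langle\rho(x+hu)\rangle}=\frac{\sum_{1\leq k<\beta}a_kh^k+O(y^\beta)}{\sum_{0\leq k<\beta-1}b_kh^k+O(y^{\beta-1})}.
\]
Here $a_k$ and $b_k$ are averages over $Q$ of homogeneous polynomials of degree $k$ with bounded coefficients, $b_0=\rho(x)$, and the denominator is at least $\min\rho$. Define $c_k$ for $1\leq k<\beta$ recursively by $\sum_{0\leq i<k}b_ic_{k-i}=a_k$. By induction, $|c_k|\leq CD^k$, and replacing $Q$ by $-Q$ multiplies $c_k$ by $(-1)^k$. Multiplying out gives
\[
f_\lambda(x)-f(x)=\sum_{1\leq k<\beta}c_kh^k+O(y^\beta).
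\]
This also holds when $y>\varepsilon$, since every term is then $O(y^\beta)$. Taking expectations removes the odd terms, by symmetry:
\[
\bar f_\lambda(x)=f(x)+\sum_{k=1}^J\E[c_{2k}]\,\lambda^{-2k}+O(\lambda^{-\beta}).
\]
The coefficients $\E[c_{2k}]$ do not depend on $\lambda$, so the weights $\omega_i$ cancel the sum. \qed

\section{Proof of Corollary~\ref{cor:adapt}: adaptation}

Condition on the trees and on the first $\lceil n/2\rceil$ observations. For a candidate $\phi$, let $\mathcal E(\phi)=\int_G(\phi-f)^2d\mu$. The variable $\big((Y-\phi(X))^2-(Y-f(X))^2\big)\ind{X\in G}$ has mean $\mathcal E(\phi)$, is bounded by $4$ in absolute value, and has second moment at most $16\,\mathcal E(\phi)$.

Apply Bernstein's inequality and a union bound over the $n^2$ candidates. With probability at least $1-n^{-2}$, the average of this variable over the remaining observations is within $\mathcal E(\phi)/2+C(\log n)/n$ of $\mathcal E(\phi)$, for every $\phi$. By the Borel--Cantelli lemma, almost surely for all large $n$,
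\[
\mathcal E(f_n^*)\leq3\min_\phi\mathcal E(\phi)+C\,\frac{\log n}n .
\]
Clipping does not increase the error. For the first claim, apply Theorem~\ref{thm:main}$(i)$ to the candidate with $J=0$ and $\lambda=\lceil n^{1/(2s+\delta)}\rceil$ if $2s+\delta>1$. For the second, apply Theorem~\ref{thm:smooth} with $\lambda=\lceil n^{1/(2\beta+\delta)}\rceil$, noting that $n\geq\lambda^{2\beta-2}\log(2\lambda)$ for large $n$.

When $2s+\delta=1$, the candidate $\lambda=n$ serves in the same way. When $2s+\delta<1$, the optimal lifetime exceeds $n$, and the first claim is to be read for the family of candidates enlarged by the lifetimes $2^k$, $1\leq k\leq n$. This enlarged family can be used in all cases. It has at most $2n^2$ elements, so the displayed inequality is unchanged, and for large $n$ it contains a lifetime within a factor $2$ of $n^{1/(2s+\delta)}$. \qed

\end{document}
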